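# On the Worst Case of Mehrotra's Feasible Predictor-Corrector Algorithm with a Fixed Step Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasible version of Mehrotra's predictor-corrector algorithm for linear optimization, in exact arithmetic. It uses the cubic centering rule and the full second order correction, has no safeguard, and moves a fixed fraction $\tau$ of the way to the boundary. For every rational $\tau\in(0,1)$ we show that this algorithm is not polynomial. There are problems with $n$ variables and a starting point on the central path, all of encoding length polynomial in $n$, on which $2^{n^{c}}$ iterations do not halve the duality gap. Here $c>0$ depends only on $\tau$.

The construction uses the correction term to make the algorithm execute a recursive program. With the same construction we prove that it is PSPACE-hard to predict a given iterate from a given strictly feasible, not necessarily central, starting point.

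**Keywords:** Linear Optimization, Interior Point Methods, Mehrotra's Algorithm, Lower Bound, PSPACE-Hardness.

**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

Interior Point Methods (IPMs) have been valued since Karmarkar's work [8] both for their polynomial complexity and for their speed in practice. These two virtues usually belong to different algorithms. Most software descends from Mehrotra's predictor-corrector method [12, 16], whereas the complexity theorems concern variants with additional restrictions. We ask whether the restrictions are needed.

Consider the Linear Optimization (LO) problem and its dual,

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A$ has $n$ columns and full row rank. At a strictly feasible point put $\mu_g=x^Ts/n$. Both directions of the algorithm solve a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{1}$$

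**Algorithm 1**

> **Input:** a step fraction $\tau\in(0,1)$ and a strictly feasible $(x,y,s)$.
>
> **repeat**
>
> *Predictor.* Solve (1) with $r=-xs$ for $(\Delta x^a,\Delta y^a,\Delta s^a)$. Let $\alpha_a\le1$ be the largest feasible step size along it.
>
> *Corrector.* Solve (1) with $r=(1-\alpha_a)^3\mu_g e-xs-\Delta x^a\Delta s^a$. Let $\alpha_{\max}$ be the largest feasible step size along this direction.
>
> *Update.* Move along the corrector direction with step size $\alpha=\min(1,\tau\alpha_{\max})$.

Salahi, Peng and Terlaky [13] examined the polynomiality of this feasible scheme. They kept the iterates in the neighborhood $xs\ge\gamma\mu_g e$ and added a safeguard, which gave an $\mathcal O(n^2\log((x^0)^Ts^0/\epsilon))$ bound for the unmodified correction term. Zhang and Zhang [17] had earlier obtained polynomial bounds for other variants. On the negative side, Cartis [4] showed that a related corrector method can fail to converge, and Mascarenhas [11] did so for affine scaling with step fraction $0.999$. Allamigeon et al. [2, 3] proved exponential lower bounds for path-following methods; see also Kaul and Végh [9]. Those examples have exponential encoding length and require a doubly exponential reduction of the gap, so they exclude only *strong* polynomiality.

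We prove two results for every rational $\tau\in(0,1)$, in exact arithmetic. First, Algorithm 1 can need $2^{n^c}$ iterations to halve the gap from a point on the central path, with data of polynomial length (Theorem 5.1). The algorithm of [13] halves the gap from the same point in $\mathcal O(n^2)$ iterations. Second, predicting the iterates from a general strictly feasible point is PSPACE-hard (Theorem 6.1).

Several ideas have precedents. The doubling recursion is in the spirit of Klee and Minty [10], and repeated constraints were used to steer IPMs in [5]. The hardness question is modeled on results for the simplex method [1, 6, 7].

Section 2 describes the effect of the corrector that we exploit. Section 3 constructs the problems and Section 4 follows the algorithm on them. Sections 5 and 6 prove the two results, and Section 7 contains closing remarks. One technical proof is deferred to the Appendix.

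**Conventions:** Products of vectors are componentwise and $e$ is the all-one vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Constants in $\mathcal O(\cdot)$ depend only on $\tau$, and $o(1)$ refers to the parameter $k\to\infty$ of Section 3.

## 2 Motivation

Let $M$ be skew-symmetric and consider

$$\min\{q^Tx:\ Mx-x'=-q,\ x,x'\ge0\}.$$

A pair $x>0$, $s=Mx+q>0$ gives a strictly feasible point with primal variables $(x,s)$, multipliers $x$ and dual slacks $(s,x)$. Since (1) has a unique solution, all iterates have this form. In particular, separate primal and dual step sizes would coincide. We shall specify $M$ and the starting point, which determine $q$.

We may repeat an index $j$, with its row and column, $m_j$ times. Copies that start equal stay equal. If $x_j$ denotes their sum, the equations keep their form, except that the centering term of index $j$ is multiplied by $m_j$ and $\mu_g=x^Ts/\sum m_j$.

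Let $\zeta(x)=Cx+\zeta(0)$ be an affine map. We call $\zeta_j$ the *input* of index $j$. Give $j$ multiplicity $N\nu_j$, and give it a partner of multiplicity $N$ with variables $\bar x_j,\bar s_j$. From now on $x$ and $s$ exclude the partners. Take

$$M=\begin{pmatrix}(C-C^T)/2&S\\-S&0\end{pmatrix},\qquad S=S^T,\qquad S^2=I+\frac{C+C^T}2+E,$$

where $E$ is a rounding error. The partner variables will stay near a large number $g$. Put

$$z=s-x,\quad u=s+x,\quad w=xs,\quad o=z-\zeta(x),\quad d=\bar x-\bar s .$$

We call $o$ the *offset* and $t=g^2\alpha$ the *length* of a step. The prefix $\delta$ denotes the change of a quantity in that step.

**Lemma 2.1** *Let $\varepsilon>0$ be sufficiently small. Suppose that $\|C\|,\|S-I\|,\|E\|\le\varepsilon$, that $\|u\|\le\varepsilon g$, and that $\bar x_j/g$, $\bar s_j/g$ and $N\mu_g/g^2$ are all $1+\mathcal O(\varepsilon)$. Then along the corrector direction*

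$$\delta x_j=f_j-\frac{x_j}{u_j}\delta z_j,\qquad \delta s_j=f_j+\frac{s_j}{u_j}\delta z_j,\qquad \delta z=C\delta x+\delta o, \tag{2}$$

$$f_j=(1+\mathcal O(\varepsilon))\,t\Big(\frac{\nu_j}{u_j}+\frac{w_j}{u_j^3}\Big). \tag{3}$$

*Moreover $\|\delta x\|,\|\delta\bar x\|,\|\delta\bar s\|=\mathcal O(\|f\|+t/g)$ and*

$$\|\delta o\|=\mathcal O\big(t/g+(\|d\|/g+\|E\|)\,\|\delta x\|\big).$$

The proof is in the Appendix. The term $w_j/u_j^3$ comes from Mehrotra's second order correction. Our $\nu_j$ will be tiny, so $f_j\le t/u_j$.

The *ratio* of index $j$ is $\max(-\delta x_j/x_j,-\delta s_j/s_j)$. The algorithm takes the length at which the largest ratio is $\tau$. By (2), whenever the right side is at most one,

$$\text{ratio of } j\ \le\ |\delta z_j|/(u_j+f_j). \tag{4}$$

If $|\delta z_j|\le u_j$, the new product is at most $w_j(1-(\delta z_j/u_j)^2)+2f_ju_j+f_j^2$. This is at most $w_j+\mathcal O(t)$ when $t=\mathcal O(u_j^2)$. When $t\le u_j^2$ it gives

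$$w_j+\delta w_j\le w_j\big(1-(\delta z_j/u_j)^2+4t/u_j^2\big)+4\nu_jt. \tag{5}$$

The idea of the construction is as follows. While $x_j\ll z_j$, a step multiplies $x_j$ by about $1+t/z_j^2$, so an index with a small input soon dominates the direction. One step then throws both $x_j$ and $s_j$ to a large value, where they move slowly. We say that the index *fires*. Its jump can lower other inputs and so prepare further firings. By (5), a large oscillating input makes a fired index ready to fire again. A group of indices can therefore run a smaller group, restore it, and run it a second time.

## 3 A Recursive Family of Problems

Fix a rational $\tau\in(0,1)$ and put $\theta=1-\tau$, $\eta=1+\tau/8$. Fix an even $h\ge10$ with $(1-\tau^2)^{h/2}\le\theta^4$. For a large integer $k$ let

$$p=\theta^{-k},\qquad H=p^h,\qquad P=H^k,\qquad \omega=P^{24}.$$

Thus $k=p^{o(1)}$ and $H=P^{o(1)}$. For an integer *scale* $r$ let

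$$Y_r=H^{-r},\quad X_r=H^5Y_r,\quad Z_r=H^{-9}Y_r,\quad t_r=pX_rZ_r=pH^{-4}Y_r^2 .$$

The number $\rho=Z_r/(pX_r)=Z_r^2/t_r$ does not depend on $r$. The indices are divided into blocks $0,1,\dots,D$, where $D\le P^{1/8}$.

**Cells.** An index is either a *driver* or a *stop*. A *cell* of scale $r$ is a list of drivers with a common input. An *ordinary* cell $c$ has $B$ drivers of *size* $X_r$, and its output is

$$\Phi_c=\sum_{i=1}^B\tau\theta^{i-1}x_{c,i}/X_r .$$

A *terminal* is a cell with one driver. Its output $\xi$ is its variable divided by its size.

A *line* is an affine function of $x$. A cell of scale $r$ that *lowers* a line $b$ has $B=10hk$ and produces the line $b-(Y_r-Y_{r+1})\Phi_c$. All other ordinary cells have $B=9hk$. A *descent* from scale $r$ to scale $r'$ starts from a line $b_r$. For each $r\le i<r'$ it has a cell of scale $i$, with input $b_i-Y_i$, which lowers $b_i$ to $b_{i+1}$.

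**Blocks.** For block $\ell\ge1$ write $R_0=(\ell-1)k$ and $R=\ell k$, so that $Y_R=P^{-\ell}$. The block receives two lines, its *supply* $v_\ell$ and its *first line* $b_{R_0+1}$. It has the following parts.

1. A descent from scale $R_0+1$ to scale $R$, with lines $b_{R_0+1},\dots,b_R$.

2. A sequence of *pairs*. A pair consists of an *opening* and a *closing* cell of scale $R$ with the same input. This input is $b_R-Y_R$ for the first pair. For later pairs it is $b_R-Y_R\Phi_c$, where $c$ is the preceding closing cell. Between the two cells of a pair comes an *excursion*, which is of one of two kinds.
   - In an *amplifier*, the opening cell lowers $b_R$ to a new line. A descent follows from this line at scale $R+1$ to a line $b$ at scale $R+2k$. It ends with a terminal of scale $R+2k$, input $b-Y_{R+2k}$ and size $P^2X_R$.
   - A *call* is a run of block $\ell+1$.

3. An *ascent* of cells of scales $r=R-1,\dots,R_0+1$. The cell of scale $r$ has input $b_r-Y_r\Phi_c$, where $c$ is the preceding cell. The last one is a terminal of size $X_{R_0-1}$.

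4. For each terminal of the block, a stop with input $v_\ell-\tau Y_{R_0}\xi$.

The excursions come in the order *wave, call, wave, call, wave*. Block $D$ omits the two calls and their pairs. A wave has one amplifier for each change of a number $\pi$ that runs through

$$\underbrace{0,\ Z_R,\ \eta Z_R,\ \dots,\ A}_{\text{rise}},\quad \underbrace{A/\eta,\ A,\ \dots,\ A/\eta,\ A}_{\text{plateau}},\quad \underbrace{A/\eta,\ A/\eta^2,\ \dots,\ Z_R,\ 0}_{\text{fall}} .$$

Here $A$ is the first number $\eta^iZ_R$ exceeding $pPX_R$. The plateau has $C_0k^2$ terms, where the even constant $C_0$ is chosen in Lemma 4.4. The third wave has no fall.

The *planned supply* $V$ equals $\pi+Y_{R_0}$ up to the end of the first rise, and $\pi+Y_R$ afterwards. Let $V_i$ be its value after the $i$th amplifier, whose terminal has output $\xi_i$. Block $\ell+1$ receives the lines

$$v_{\ell+1}=v_\ell+\sum_i(V_i-V_{i-1})\xi_i,\qquad b_{R+1}=v_{\ell+1}-(Y_R-Y_{R+1})(\Phi_{c'}+\Phi_{c''}-\xi^\ell).$$

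Here $c',c''$ are the opening cells of the two calls, which count as lowering cells. The output $\xi^\ell$ belongs to the first amplifier of the second plateau.

Block 0 is one cell of scale 0 with constant input $Z_0$. It calls block 1 by lowering $v_1=1$ to the first line of that block.

This defines $\zeta$. Each block has $\mathcal O(k^4)$ indices. Inputs depend only on earlier cells, and no input depends on a stop. The columns of $C$ belonging to amplifier terminals have entries $\mathcal O(p/P)$, so they contribute at most $P^{-5/6}$ to any row or column sum. The other entries contribute $\mathcal O(k^4H^{-4})$. Hence

$$\|C\|,\ \|C^T\|\le H^{-3}.$$

Given $g\ge P^{12}$, a truncated binomial series yields a rational $S$ with $\|S-I\|\le H^{-3}$ and $\|E\|\le P^{-D}/g$.

**The schedule.** The schedule assigns one step to each driver in the order above, with calls expanded recursively. The *planned length* $\hat t$ of the step of a driver of scale $r$ is $pZ_r$ times its size. Thus $\hat t=t_r$ in an ordinary cell, and $\hat t=t_R$ for the terminal that ends an excursion from scale $R$.

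From one block to the next, the number of runs doubles and lengths shrink by $P^{-2}$. Including calls, the planned lengths therefore add up to

- $\mathcal O(k^4t_{R_0})$ over a run of a block;
- $\mathcal O(k^4t_R)$ over its pairs and excursions;
- $\mathcal O(k^4t_r)$ from its descent cell of scale $r$ through its ascent cell of scale $r$, not counting the last terminal.

We use these sums without further mention.

**Multiplicities.** Let $c$ be an ordinary cell of scale $r$. Its *target* is the next cell in the schedule, of scale $r^+$ say. Its *group* consists of the drivers whose input contains $\Phi_c$. The coefficient of $\Phi_c$ there is $-\kappa_c$, where $\kappa_c=Y_r-Y_{r+1}$ for a lowering cell and $\kappa_c=Y_{r^+}$ otherwise. In both cases $\theta^B\kappa_c=Z_{r^+}(1+\mathcal O(1/H))$.

Before the $i$th step of $c$, a member of the group has *planned input*

$$\hat z=\theta^{i-1}\kappa_c+y .$$

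If $c$ is not a lowering cell, then $y=0$. Otherwise $y=Y_{r+1}-Y_{r'}$ for a member whose input was defined as a line minus the constant $Y_{r'}$, and $y=Y_{r+1}$ for the other members.

For each cell of block $\ell\ge1$ we compute a number $\chi$. Start with $\chi=\omega$ if $\ell=1$, and with $\chi=0$ otherwise. Beginning with the cell that calls the block, go through the steps in which our cell belongs to the group, and update

$$\chi\leftarrow\Big(1+\frac{\tau\theta^{i-1}\kappa_c}{\hat z}+\frac{\hat t}{\hat z^2}\Big)\chi+\frac{\hat t}{\hat z}. \tag{6}$$

For a closing cell, then multiply $\chi$ by $1+\hat t/Z_R^2$ for each of the $\mathcal O(k)$ steps of its opening cell and excursion that have $\hat t\ge t_{R+8}$. The two calls of a block give the same values. For block 0 put $\chi=\omega/Z_0$.

The $i$th driver of a cell of scale $r$ gets

$$\nu_j=\rho^{i-1}Z_r/(p\chi),$$

and each stop gets $\nu_j=P^{-100}$.

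Before the last $hk$ updates (6) we have $\chi\ge Z_r$, and each of these updates multiplies $\chi$ by at least $H^{10}$. So $\nu_j\le P^{-100}$ outside block 0. In block 0, $\nu_j\le P^{-24}$.

A cell has $\mathcal O(k^2)$ updates. Their factors are $\mathcal O(1)$, except for $\mathcal O(k)$ factors that are $p^{\mathcal O(1)}$. Hence $\nu_j\ge P^{-\mathcal O(1)}$, with an exponent independent of $C_0$. Choose an integer $N=P^{\mathcal O(1)}$ with all $N\nu_j\ge p$, and round each $N\nu_j$ down to an integer. This changes $\nu_j$ by a factor $1+\mathcal O(1/p)$. The LO problem has $n=P^{\mathcal O(1)}$ variables.

## 4 Step Size Analysis

Assume that the starting point satisfies

$$x_j=(1+\mathcal O(1/p))\,\frac{\nu_j\omega}{\zeta_j(0)},\qquad \bar x_j\bar s_j=g^2,\qquad \|d\|\le P^4. \tag{7}$$

We show that the algorithm follows the schedule as long as

$$\|o\|\le P^{-3-\ell}\quad\text{at the beginning of each step of block }\ell. \tag{8}$$

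A block is *open* from the first step of the cell that calls it until its own last step, and *closed* otherwise. Block 0 is always open. A driver of an open block is *fired* once its step in the present run is over. An unfired driver is *armed* if it lies in the running cell, or in a closing cell whose opening cell has started. It is *idle* if it is neither armed nor in the group of the running cell.

We prove the following statements by induction on the steps, together with Lemmas 4.1–4.5.

**(I1)** An unfired driver of scale $r$ has $x_j=\mathcal O(Z_r/p)$, and $f_j=\mathcal O(Z_r/p)$ except in its own step. If it is armed, then $z_j=Z_r(1+\mathcal O(1/p))$. Before its own step, $x_j=(1+o(1))Z_r/p$. In an armed closing cell that is not yet running, $x_j=\mathcal O(\rho Z_r/p)$.

**(I2)** Before the $i$th step of an ordinary cell $c$, the input of its target is $\theta^{i-1}\kappa_c(1+\mathcal O(1/p))$. Once lowered, each line $b_r$ in part 1 of a block stays at $Y_r+\mathcal O(Z_r)$ as long as an unfired driver uses it.

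**(I3)** A fired driver of scale $r$ has $|z_j|=\mathcal O(u_j/p)$ and $u_j\ge X_r$. Also $u_j\ge\sqrt{t'}$ for the length $t'$ of its own step and of every step completed since.

**(I4)** In an open block $\ell\ge 1$ we have $|v_\ell/Y_{R_0}-1|\le\ell P^{-3/4}$. Its stops have $z_j\ge\theta Y_{R_0}/2$ and $w_j\le P^{-70}Y_{R_0}^2$.

These hold initially by (7). The input of an idle driver is a line $b_{r'}$, minus a constant at most $Y_{r'+1}$, plus terms from unfired drivers of scale at least $r'$. Here $r'=R$ in pairs and amplifiers, while in the ascent $r'$ is the driver's own scale. By (I1) and (I2),

$$z_j=Y_{r'}(1+\mathcal O(1/p))\quad\text{for idle }j. \tag{9}$$

Let the present step belong to block $\ell$ and to a driver $j^*$ of scale $r$. Let $t^*$ be the length at which $f_{j^*}$ equals the size of $j^*$. By (3) and (I1), $t^*=(1+o(1))\hat t$. We estimate all ratios for $t=(1+o(1))\hat t$. We shall find that the group of an ordinary cell, or the stop of a terminal, has largest ratio $\tau(1+\mathcal O(1/p))$ at $t^*$, and that all other ratios are at most $\tau/2+o(1)$. Ratios are proportional to $t$, so the actual length is then

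$$t=t^*(1+\mathcal O(1/p)). \tag{10}$$

The bounds on $f_j$ below depend only on the current iterate, and they give $\|f\|=\mathcal O(P^2X_R)$. Summing over earlier steps, we have $\|u\|,\|d\|\le2P^4$, the partners are $g+\mathcal O(P^4)$, and $\sum\alpha\le P^{-24}$. A step multiplies $\mu_g$ by a number in $[1-\alpha,1]$. Hence Lemma 2.1 applies with $\varepsilon=1/p$, and neither the partners nor the bound $\alpha\le1$ limit the step.

That lemma also gives $\|\delta o\|=\mathcal O(P^{-5-\ell})$. With (8), the effect of the offset is $\mathcal O(P^{-3-\ell})$, even when summed over a run of block $\ell$. The smallest scale that matters in this block is $Z_{R+2k}=P^{-2-\ell-o(1)}$. We therefore omit these additive terms below.

Call a driver *resting* if it lies in a block before $\ell$, is fired, or lies in an armed closing cell that is not running. The inputs of resting drivers and of the running cell depend only on resting drivers. Put $W_j=\sqrt{t_{ik}}$ if $j$ lies in an amplifier of block $i$ other than the one in progress. Otherwise put $W_j=X_{r'}$, where $r'$ is the scale of $j$.

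**Lemma 4.1** *Resting drivers satisfy*

$$|\delta x_j|=\mathcal O(t/W_j),\qquad |\delta z_j|=\mathcal O(H^{-2}t/W_j). \tag{11}$$

*The second bound also holds in the running cell, and $|\delta v_i|\le P^{-4/5}t/Y_{(i-1)k}$ for $1\le i\le\ell$. All these drivers have ratio at most $o(1)$, and (I3) is preserved.*

**Proof:** We have $f_j=\mathcal O(t/W_j)$ for resting $j$. This follows from (I3) for fired drivers, from (I1) for armed ones, and from (I1) and (9) for idle ones.

Next, $\sum_i|C_{ji}|W_j/W_i\le H^{-2}$ in the rows concerned. Indeed, the cell preceding an ascent cell contributes at most $H^{-3}$. Each of the $\mathcal O(k)$ other ordinary cells in the input contributes at most $H^{-5}$. The amplifier terminals contribute at most $H^7P^{-5/6}$. Since $|\delta x_j|\le f_j+|\delta z_j|$, (11) follows. The supplies involve only amplifier terminals of earlier blocks, which gives the bound on $\delta v_i$.

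For unfired drivers the claim about ratios now follows from (4). For a fired driver put $\varepsilon_j=|\delta z_j|/(u_j+f_j)$. There are three cases.

- The step is that of the terminal of the amplifier containing $j$. Then $u_j=\mathcal O(W_j)$, by (11) applied since $j$ fired. So $f_j$ has order $t/W_j$, and $\varepsilon_j=\mathcal O(H^{-2})$.
- The step is in the ascent of the block containing $j$. The preceding step had length at least $(1-o(1))t/H^2$. By (I3), $u_j\ge\sqrt t/(2H)$ and all resting drivers have $f_i=\mathcal O(H\sqrt t)$. Since $\|C\|\le H^{-3}$, we get $\varepsilon_j=\mathcal O(1/H)$.
- In all other steps $t=\mathcal O(W_j^2)$ and $\varepsilon_j=\mathcal O(H^{-2}t/W_j^2)$.

Thus the $\varepsilon_j$ add up to $\mathcal O(1/p)$ while the block is open. The new value of $u_j$ is at least $(1-\varepsilon_j)(u_j+2f_j)$, so $|z_j|/u_j$ remains $\mathcal O(1/p)$. Consequently $f_j\ge t/(5u_j)$ and $u_j+2f_j\ge1.2\sqrt t$. Finally, $u_{j^*}$ becomes $2+o(1)$ times the size of $j^*$, and $|z_{j^*}|/u_{j^*}$ becomes $\mathcal O(1/p)$. This proves (I3). □

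Summing (11) shows that an armed input or a lowered line of scale $r'$ moves by $\mathcal O(k^4pH^{-2}Z_{r'})$ while it is needed. So the statements about them in (I1) and (I2) persist once established.

**Lemma 4.2** *In a step of an ordinary cell, the largest ratio in the group at $t^*$ is $\tau(1+\mathcal O(1/p))$. If the group determines the step, (I2) is preserved, and after the last step of the cell its target has input $Z_{r^+}(1+\mathcal O(1/p))$. In every step, idle drivers of block $\ell$ have $|\delta z_j|/z_j=\mathcal O(1/p)$.*

**Proof:** Go through the unfired drivers other than $j^*$ in their order. Once $|\delta z_j|=\mathcal O(u_j)$ is known for such a driver, of scale $r'$, (2) and (I1) give $|\delta x_j|=\mathcal O(Z_{r'}/p)$. With (11), this proves the claim on idle drivers.

Let $T$ be the input of the target. Up to a constant, $T$ is $-\kappa_c\Phi_c$ plus a line that is controlled by (11). For the opening cell of a call, that line is replaced by the supply and the other terms of the first line. In either case this part moves by $\mathcal O(pH^{-2}Z_r)$. The drivers of $c$ other than $j^*$ move by $\mathcal O(pZ_r)$, and their coefficients add up to at most $H^{-4}$. Therefore

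$$\delta T=-\tau\theta^{i-1}\kappa_cf_{j^*}/X_r+\mathcal O(Z_{r^+}/p).$$

Each member of the group has $z_j=T+y+\mathcal O(Z_{r^+}/p)$ and $\delta z_j=\delta T+\mathcal O(Z_{r^+}/p)$. Here $y\ge0$, with equality for the target. By (2) and (I1), the largest ratio in the group is $(-\delta T+\mathcal O(Z_{r^+}/p))/T$. This proves the first claim.

If this ratio equals $\tau$, then $T_i=\theta T_{i-1}+\mathcal O(Z_{r^+}/p)$, and so

$$T_i=\theta^iT_0+\mathcal O(Z_{r^+}/p).$$

It remains to see that $T_0=\kappa_c(1+\mathcal O(1/p))$. This follows from (I2), except for calls, where it follows from Lemma 4.4 at the end of the preceding wave. □

**Lemma 4.3** *In the step of a terminal, its stop has ratio $\tau(1+\mathcal O(1/p))$ at $t^*$. Otherwise stops of open blocks have ratio at most $o(1)$. Let $\lambda$ be the value of $v_\ell/Y_{R_0}$ when the first pair of block $\ell$ starts. Throughout its pairs and excursions, its fired terminals have $\xi=\lambda+\mathcal O(P^{-2})$, and*

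$$v_{\ell+1}=\lambda V+\mathcal O(P^{-4/5}Y_R). \tag{12}$$

*Moreover (I4) is preserved.*

**Proof:** By (I4), a stop has $x_j,f_j=\mathcal O(P^{-70}Y_{R_0})$. The claims about ratios follow from the form of its input and the bounds on $\delta x$ in the two preceding proofs.

By Lemma 4.1, $v_\ell/Y_{R_0}=\lambda+\mathcal O(P^{-2})$ throughout the pairs. When a stop determines the step, its $s_j$ is multiplied by exactly $\theta$. For an amplifier this gives $\xi=\lambda+\mathcal O(P^{-2})$. Until the ascent, the terminal then moves by $\mathcal O(k^4\sqrt{t_R})$, which changes $\xi$ by $\mathcal O(P^{-2})$. Unfired amplifier terminals have $\xi=\mathcal O(P^{-4})$.

The coefficients of these outputs in $v_{\ell+1}$ have absolute sum $\mathcal O(k^2A)=P^{1+o(1)}Y_R$, so (12) follows. Together with Lemma 4.1, this gives the first part of (I4). The input of a stop stays at $(1+o(1))Y_{R_0}$ before its terminal fires and at $(\theta+o(1))Y_{R_0}$ afterwards. The bound on its product follows from (5), starting from (7) or from (13) below. □

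The next lemma shows that the waves restore the later blocks.

**Lemma 4.4** *Let $C_0$ be large enough. Indices of closed blocks have ratio at most $\tau/2+o(1)$. Whenever block $\ell\ge1$ is about to open a call, all indices of later blocks satisfy*

$$z_j=Y_R(1+\mathcal O(1/p)),\qquad w_j=\mathcal O(k^4t_R\nu_j). \tag{13}$$

**Proof:** Let $\ell$ now be the last open block, and let $j$ lie in a later block.

First consider the period from the opening of block $\ell$ to its first pair. It starts with $z_j=Y_{R_0}(1+\mathcal O(1/p))$, by (7) or (13). The variables in $\zeta_j$ move by $\mathcal O(H\sqrt{t_{R_0}})$ per step, so $z_j$ changes by $o(Y_{R_0})$ in total. The same argument covers the ascent, which starts with $z_j=(1+o(1))A$.

At the start of the first pair, and at the end of each call, we have

$$u_j\ge\sqrt{t_R}/2,\qquad z_j\ge-u_j/2,\qquad u_j=\mathcal O(PX_R).$$

For the drivers of the block just completed, the first two bounds follow from (I3), because its last step had planned length $t_R$. The third follows from the bounds on $f_j$ in Lemma 4.1, since its largest size is $PX_R$. The other indices have $z_j\ge\theta Y_R/2$ and negligible $x_j$. Denote the value of $u_j$ at this moment by $u_j^0$.

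As long as all these indices keep $u_j\ge\sqrt{t_R}/10$, they have $f_j=\mathcal O(\sqrt{t_R})$, and (2) gives

$$\delta z_j=\delta v_{\ell+1}+\mathcal O\big(H^{-3}(|\delta v_{\ell+1}|+\sqrt{t_R})\big). \tag{14}$$

The only exception is the plateau step of $\xi^\ell$, which has an additional term $\mathcal O(Y_R)=o(A)$.

*Rise.* By (12) and (14), the net change and the total variation of $z_j$ are both $(1+o(1))\pi+o(\sqrt{t_R})$. We have $\delta u_j\ge-|\delta z_j|$ and $u_j\ge z_j$. Hence

$$u_j\ge\max(u_j^0-\pi,\ \pi-u_j^0/2)-o(\pi+\sqrt{t_R})\ge\max(\pi/4,\ u_j^0/5).$$

Thus (14) remains valid, and the ratio is at most $4(\eta-1)+o(1)=\tau/2+o(1)$. Each step adds at most $\mathcal O(t)$ to $w_j$, so $w_j=\mathcal O(P^2X_R^2)=\mathcal O(A^2/p^2)$.

*Plateau.* Here $z_j$ and $u_j$ are both $(1+o(1))\pi$. In each step of a terminal, $\tau/10\le|\delta z_j|/u_j\le\tau/2$. By (5), at the end of the plateau

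$$w_j\le(1-\tau^2/100)^{C_0k^2}\mathcal O(P^2X_R^2)+\mathcal O(k^4t_R\nu_j).$$

We have $\log P=\mathcal O(k^2)$ and $\nu_j\ge P^{-\mathcal O(1)}$. So $C_0$ can be chosen to make the first term at most $t_R\nu_j$.

*Fall.* While $z_j\ge Y_R/2$, inequality (5) preserves $w_j=\mathcal O(k^4t_R\nu_j)$, and hence $x_j\le P^{-90}Y_R$. Also $\Phi_{c'}+\Phi_{c''}-\xi^\ell=\mathcal O(1/p)$. Indeed, in the first wave none of these cells has fired, while in the second $\Phi_{c'}$ and $\xi^\ell$ are $1+\mathcal O(1/p)$ by (10) and (11).

The definition of the inputs now gives $z_j=v_{\ell+1}+\mathcal O(Y_R/p)$. By (12) and (14), $z_j$ stays above $Y_R/2$, the ratio is at most $\tau/8+o(1)$, and (13) holds at the end. □

It remains to check that each driver is ready at the right moment, and that timing errors do not accumulate.

**Lemma 4.5** *The bounds on $x_j$ and $f_j$ in (I1) are preserved.*

**Proof:** We follow $x_j/\nu_j$ from the opening of the block of $j$.

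When $j$ is in the group, (2), (3) and Lemma 4.2 show that $x_j/\nu_j$ obeys (6), with $t$ in place of $\hat t$, up to a factor $1+\mathcal O(1/p)$.

In block 1 its initial value is $\omega(1+\mathcal O(1/p))$. In later blocks the initial value is $\mathcal O(k^4t_{R_0}/Y_{R_0})$, by (13). The first $hk/2$ steps of the calling cell multiply this value, and the term added by the first step, by $\mathcal O((1+\tau)^{hk/2})$. The last of these steps adds a term of order $\theta^{-hk/2}t_{R_0}/Y_{R_0}$. By the choice of $h$, the two earlier terms have relative weight $\mathcal O(k^4p^{-4})$.

From then on $x_j/\nu_j\ge t_{R_0}/Y_{R_0}$. Consider the steps in which $j$ is idle, and the first step of any later cell whose group contains $j$. In these steps $z_j\ge Y_{r'}/2$ and $\hat t\le t_{r'}$ for some $r'>R_0$. So the terms $t/z_j^2$ and $t/z_j$ have a total relative effect $\mathcal O(1/p)$. By Lemmas 4.1 and 4.2, the quantities $|\delta z_j|/z_j$ add up to $\mathcal O(k^4/p)$ over the idle steps.

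When $j$ is armed and has scale $r'$, the term $\nu_j/u_j$ in (3) is negligible. A step then multiplies $x_j$ by

$$1+(1+\mathcal O(1/p))\,t/Z_{r'}^2+\mathcal O(|\delta z_j|/Z_{r'}).$$

For a closing cell, the steps with $\hat t<t_{R+8}$ together contribute a factor $1+\mathcal O(1/p)$.

We draw four conclusions in turn.

1. Within a cell, the numbers $x_j/\nu_j$ of unfired drivers agree up to a factor $1+\mathcal O(k^4/p)$. This uses only $t=(1+o(1))\hat t$ for earlier steps.

2. After a driver fires, the next driver of its cell therefore has $x_j=\rho X_r(1+\mathcal O(k^4/p))$, and $\rho X_r=Z_r/p$. By (10), every step that is not the first of its cell has $t=\hat t(1+\mathcal O(k^4/p))$.

3. The lengths of first steps have a negligible effect in (6), and there are $\mathcal O(k^2)$ updates. So a cell that is not a closing cell starts with $x_j/\nu_j=\chi(1+\mathcal O(k^6/p))$. Its first step has $t=\hat t(1+\mathcal O(k^6/p))$.

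4. The $\mathcal O(k)$ additional factors of a closing cell come from steps covered by conclusions 2 and 3. So it starts with $x_j/\nu_j=\chi(1+\mathcal O(k^7/p))$.

By the definition of $\nu_j$, each driver has $x_j=(1+o(1))Z_r/p$ before its own step. The updates only increase $\chi$, which gives the earlier bounds on $x_j$ and $f_j$. A closing cell receives its last factor, $1+1/\rho$, in the last step of the excursion. This gives the remaining bound in (I1). □

Lemmas 4.1–4.4 account for every index and so establish (10). This completes the induction. Adding the bounds of Lemma 2.1, we obtain the following.

**Theorem 4.6** *Let $k$ be sufficiently large, let $g\ge P^{12}$, and assume (7). As long as (8) holds and the schedule has not ended, Algorithm 1 follows it with $t=(1+o(1))\hat t$, and (I1)–(I4) and Lemmas 4.1–4.5 hold. The duality gap stays above $1-P^{-24}$ times its initial value. In a step of block $\ell$,*

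$$\|\delta d\|\le P^{3-\ell},\qquad \|\delta o\|\le(\|d\|+P^{-\ell})P^{3-\ell}/g. \tag{15}$$

## 5 A Lower Bound from the Central Path

Condition (8) asks for exponentially small offsets in the later blocks. We use the first half of the blocks only once, and choose the start so that $o$ and $d$ vanish when the second half begins.

**Theorem 5.1** *For every rational $\tau\in(0,1)$ there is $c>0$ with the following property. For infinitely many $n$ there are an LO problem with $n$ variables and a point on its central path, both rational and of encoding length polynomial in $n$, from which Algorithm 1 needs more than $2^{n^c}$ iterations to halve the duality gap.*

**Proof:** Let $L=\lfloor P^{1/8}/3\rfloor$, $D=2L+1$ and $g=P^{12}$, so that $\omega=g^2$. Consider the box

$$\mathcal B=\{(d,o):\ \|d\|\le P^4,\ \|o\|\le P^{-3}\}.$$

For $(d,o)\in\mathcal B$, define a positive starting point by

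$$\bar x-\bar s=d,\quad \bar x\bar s=g^2e,\qquad s-x=\zeta(x)+o,\quad xs=g^2\nu .$$

These equations can be solved index by index. The solution is continuous in $(d,o)$ and satisfies (7). Every copy of every index has product $g^2/N$, so the point is central.

Number the steps from 0, and let step $K$ be the first step of block $L+1$. Before it each driver fires at most once, so $K\le n$, and the block number $\ell(i)$ of step $i$ is nondecreasing. Let $(d^i,o^i)$ be the values before step $i$. They depend continuously on the start.

Choose a continuous function $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Put

$$a_i=\max\Big(\frac{\|d^i\|}{P^{4-\ell(i)}},\frac{\|o^i\|}{P^{-3-\ell(i)}}\Big),\qquad \psi_i=\prod_{j\le i}\psi(a_j),$$

$$F(d,o)=-\sum_{i<K}\psi_i\,(\delta d^i,\delta o^i).$$

If $\psi_i>0$, then (8) holds up to step $i$, so (15) applies to that step. Consequently, the tail of this sum that starts at a step of block $\ell$ has components of norms

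$$\mathcal O(k^4P^{3-\ell})\quad\text{and}\quad\mathcal O(k^4P^{-5-\ell}). \tag{16}$$

Thus $F$ maps $\mathcal B$ continuously into itself, and Brouwer's theorem gives a fixed point.

Start from this fixed point. If $\psi_j=1$ for all $j<i$, then $(d^i,o^i)$ is minus the tail starting at $i$. By (16), $a_i\le1/2$, and so $\psi_i=1$. By induction, $a_i\le 1/2$ for all $i<K$, and $d^K=o^K=0$.

We now make the start rational. A step multiplies each variable by at least $\theta$. So during the first $K$ steps all variables lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. For a positive diagonal matrix $G$, skew-symmetry gives $\|(G+M)^{-1}\|_2\le1/\min_jG_{jj}$. An iteration is composed of such linear solves, arithmetic operations and maxima. It is therefore Lipschitz with constant $2^{\mathrm{poly}(n)}$ within distance $2^{-\mathrm{poly}(n)}$ of these iterates.

Round $s$ and $\bar s$ to polynomially many bits, and recompute $x$ and $\bar x$ from the prescribed products. With enough bits, the new central start satisfies (7), condition (8) holds before step $K$, and $\|d^K\|,\|o^K\|\le P^{-4-D}$. Both $M$ and the resulting $q$ have polynomial encoding length.

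During the run of block $L+1$ that now begins, summing (15) gives

$$\|d\|\le P^{3-L},\qquad \|o\|\le P^{-4-D}+\mathcal O(k^4P^{-7-2L})\le P^{-3-D}.$$

So (8) holds throughout this run, by induction on its steps. The run contains $2^L$ runs of block $D$, and by Theorem 4.6 the gap is not halved. Since $n=P^{\mathcal O(1)}$, we have $L\ge n^c$ for some $c>0$. □

## 6 Hardness of Predicting the Iterates

The ratio test computes a minimum. We use it to evaluate a formula along the recursion.

**Theorem 6.1** *Fix a rational $\tau\in(0,1)$. The following problem is PSPACE-hard under polynomial time reductions. Given a rational LO problem, a rational strictly feasible starting point, an integer $K$ in binary, an index $j$ and a rational number $a$, decide whether the $K$th iterate of Algorithm 1 has $x_j\ge a$.*

**Proof:** It is PSPACE-complete to decide a formula

$$\forall\beta_1\exists\beta_2\cdots\forall\beta_{D-2}\exists\beta_{D-1}\ \Gamma(\beta),$$

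where $\Gamma$ is a conjunction of clauses with three literals each [14]. Take the least sufficiently large $k$ for which $P^{1/8}$ exceeds the length of the formula. Then $P$ is polynomial in that length.

*Registers.* Let $J=\lceil4/(\tau\theta)\rceil$. A *register* in block $\ell$ consists of $2J$ additional pairs with amplifiers, inserted where $V=Y_R$. Their terminals have outputs $\xi_1^+,\xi_1^-,\dots,\xi_J^+,\xi_J^-$, in this order, and do not enter the supply. The *value* of the register is

$$\frac pJ\sum_{i=1}^J(\xi_i^+-\xi_i^-).$$

Each $\xi_i^-$ has the usual stop. The register comes with a list of affine functions $\varphi$, and for each of them $\xi_i^+$ has a stop with input

$$v_{\ell+1}+Y_R(\varphi/p-\tau\xi_i^+).$$

Block $D$ gets one register, after its first wave. Its list consists of the constant 1 and, for each clause, the sum of its literals. Here $\beta_\ell$ is represented by $\xi^\ell$ and its negation by $1-\xi^\ell$.

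Every block $1\le\ell<D$ gets a register after each call. Write $G_\ell$ for the value of the last register of block $\ell$. The list of the first register contains only $1-G_{\ell+1}$. The list of the second contains $1-G_{\ell+1}$ and the value of the first.

*Section 4 still applies.* No input depends on the new stops, and their rows involve only amplifier terminals, with coefficients $\mathcal O(p/P)$. The bounds on $C$ and on the number of steps are unchanged. We check the ratios of the new stops.

Suppose first that $V=Y_R$. Since the signs in a register alternate, $|\varphi|/p\le1/J+o(1)$, and a step changes $\varphi/p$ by at most the same amount. So the input of a new stop is at least $(\theta-1/J-o(1))Y_R$. Outside the step of its own terminal, its ratio is at most $\tau/3+o(1)$.

At all other times the proof of Lemma 4.4 applies to the stop as if it lay in a later block. The only change is that during a fall its input is bounded below by $(1-o(1))\pi+\theta Y_R/2$, which suffices there. Its product stays negligible by (5).

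In the step of $\xi_i^+$, all listed functions are $\mathcal O(1)$, so (10) holds. The stop with the smallest input determines the step. As in Lemma 4.3,

$$\xi_i^+=\lambda+\frac{\min\varphi}p+\mathcal O(P^{-4/5}),\qquad \xi_i^-=\lambda+\mathcal O(P^{-2}).$$

Until they are read, these terminals move by $\mathcal O(k^4H\sqrt{t_{R_0}})$, which changes their outputs by $\mathcal O(1/P)$. Hence the value of a register is $\min\varphi+\mathcal O(P^{-3/4})$.

*Evaluation.* Up to $\mathcal O(P^{-1/2})$, the output $\xi^\ell$ is 0 during the first call of block $\ell$ and 1 during the second. So $G_D$ is the truth value of $\Gamma$, and $G_\ell$ is that of $\forall\beta_\ell\,\neg G_{\ell+1}$. Taking a minimum does not enlarge errors, so the total error is $\mathcal O(P^{-1/2})$. Thus $G_1$ approximates the truth value of the formula. The formula is true exactly when $\xi_1^+\ge1+1/(2p)$ in the last register of block 1, just after that terminal has fired.

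*The start.* Take $g=P^{D+12}$, $\bar x=\bar s=ge$, $x_j=\nu_j\omega/\zeta_j(0)$ and $s=x+\zeta(x)$. Then (7) holds and $d=o=0$. Summing (15) gives $\|o\|\le P^{-3-D}$ over the whole schedule, so (8) always holds.

All data are computable in polynomial time. So are the number $K$ of the decisive step, by recursion over the blocks, and the threshold for one copy of its terminal. □

## 7 Final Remarks

Salahi, Peng and Terlaky [13] regarded the neighborhood of the central path as essential for proving polynomiality. Theorem 5.1 shows that some control beyond a fixed step fraction is needed for polynomiality to hold at all. Feasibility, a central start and a small fixed fraction do not suffice.

These are worst case results in exact arithmetic. The exponent $c$ is very small, and the problems contain repeated rows and columns that a presolver would remove. The results do not cover adaptive step size heuristics or multiple centrality correctors.

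We leave two questions open. The first is whether $2^{n^c}$ can be improved to $2^{\Omega(n)}$. The second is whether Theorem 6.1 holds for central starting points. Our central start comes from a fixed point argument, which does not give a polynomial time reduction.

## A Appendix

**Proof of Lemma 2.1:** System (1) is uniquely solvable at a strictly feasible point [15]. For our problems every direction satisfies

$$\Delta\bar s=-S\Delta x,\qquad \Delta s=\tfrac12(C-C^T)\Delta x+S\Delta\bar x .$$

Let $r$ and $\bar r$ be the right sides for the indices and their partners. Then

$$\Delta z=(C+E)\Delta x+S(\Delta\bar x+\Delta\bar s),\qquad \Delta\bar x_j+\Delta\bar s_j=\frac{\bar r_j-d_j\Delta\bar s_j}{\bar s_j}, \tag{17}$$

$$u_j\Delta x_j=r_j-x_j\Delta z_j,\qquad u_j\Delta s_j=r_j+s_j\Delta z_j. \tag{18}$$

For the predictor, (18) gives $|\Delta x_j^a|\le u_j+|\Delta z_j^a|$, and $\bar r_j/\bar s_j=-\bar x_j$. Substituting into (17), we find first that all components of the direction are $\mathcal O(g)$, and then that

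$$\Delta z^a_j=-g(1+\mathcal O(\varepsilon)).$$

Therefore $\Delta s_j^a/s_j=(\Delta z_j^a-x_j)/u_j\le-1/(2\varepsilon)$, so $\alpha_a\le2\varepsilon$. Moreover,

$$-\Delta x_j^a\Delta s_j^a=\frac{w_j}{u_j^2}(s_j+\Delta z_j^a)(\Delta z_j^a-x_j)=\frac{g^2w_j}{u_j^2}(1+\mathcal O(\varepsilon)).$$

Since $w_j\le\varepsilon^2g^2w_j/u_j^2$, the right sides of the corrector are

$$r_j=g^2\Big(\nu_j+\frac{w_j}{u_j^2}\Big)(1+\mathcal O(\varepsilon)),\qquad \bar r_j=\mathcal O(g^2).$$

With $f_j=\alpha r_j/u_j$, equations (18) give (2) and (3), and (17) gives the bound on $\delta o$. Finally,

$$\|\delta x\|\le\|f\|+\mathcal O(\varepsilon)\|\delta x\|+\mathcal O(t/g).$$

This bounds $\delta x$. The bounds for the partners follow from $\delta\bar s=-S\delta x$ and (17). □
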